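\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\Zm}{\mathbb{Z}_m}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Ent}{Ent}

\title{\textbf{A Second-Order Bound on the Number of\\ $t$-Lee-Error-Correcting Codes for All Alphabets and Radii}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $N$ be the number of $t$-Lee-error-correcting codes in $\Zm^n$, let $A$ be their maximum size and let $H$ be the sphere packing bound. Willenborg, Horlemann and Weger gave the estimate $\log_2N\le(1+o(1))H$ for fixed $m$ and radii up to order $\sqrt n$. We prove that $\log_2N\le\frac25A+\frac35H+E$ for all $m$, $n$ and $t$. Here $E$ is the Gilbert--Varshamov bound times a fixed polynomial in the logarithm of the volume of a ball of radius $2t$. For fixed $t$ this gives $E=O(Hn^{-t}\log^2n)$, uniformly in $m$. For $n\to\infty$ and arbitrary $m=m(n)$, we also locate the radius at which the estimate $(1+o(1))H$ ceases to hold: we determine its distance from the average weight of a word up to a constant factor.
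\end{abstract}

\section{Introduction}

Besides asking how large an error-correcting code can be, one may ask how many such codes there are. The question goes back to Sapozhenko. Subsets of codes are codes, so a perfect code already produces $2^H$ of them, where $H$ is the sphere packing bound. In the binary Hamming space, Balogh, Treglown and Wagner \cite{BTW} used graph containers to show that there are at most $2^{(1+o(1))H}$ codes correcting $t=o(n^{1/3}(\log n)^{-2/3})$ errors. Dong, Mani and Zhao \cite{DMZ} extended this to every fixed alphabet size $q$ and all $t\le(1-1/q)n-C_q\sqrt{n\log n}$. In the other direction, Kim, Liu and Tran \cite{KLT} bounded the number of codes from below in terms of the Gilbert--Varshamov bound.

The Lee metric was taken up by Willenborg, Horlemann and Weger \cite{WHW}. Let $N$ be the number of $t$-Lee-error-correcting codes in $\Zm^n$ and let $\theta_m$ be the average Lee weight of a symbol. Their main theorem states that
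\begin{equation}\label{eq:old}
\log_2N\le(1+o(1))H
\end{equation}
for fixed $m$ and $t\le10\sqrt{\theta_mn}$. They also give $\log_2N=o(H)$ for $10\sqrt{\theta_mn}<t<n^{4/5}$.

In this paper we sharpen \eqref{eq:old} and free it from the restrictions on $m$ and $t$. Write $A$ for the maximum size of a code and $v_r$ for the volume of a Lee ball of radius $r$, so that $m^n/v_{2t}\le A\le H=m^n/v_t$. Our main result, Theorem~\ref{thm:main}, gives an absolute constant $C$ such that
\begin{equation}\label{eq:new}
A\le\log_2N\le\frac25A+\frac35H+C\,\frac{m^n}{v_{2t}}(\log_2v_{2t})^{C}
\qquad\text{for all } m\ge2 \text{ and } n,t\ge1 .
\end{equation}
When $t$ is at most a small constant times $\sqrt n$, the logarithm need only be squared. For fixed $t$, the $o(1)$ in \eqref{eq:old} thus becomes $O(n^{-t}\log^2n)$, uniformly in $m$, and two fifths of the gap $H-A$ are subtracted. This is precise enough to show that the $o(1)$ can be negative. For example, for $m=t=2$ and $n=4^k-1$ we obtain $\log_2N=H-\Theta(H/n)$.

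We also determine how far \eqref{eq:old} extends. Let $n\to\infty$, let $m$ and $t$ depend arbitrarily on $n$, and consider the condition
\[
t\le\theta_mn-a\,m\sqrt{n\log_2(n\log_22t)}.
\]
Theorem~\ref{thm:range} shows that \eqref{eq:old} holds if this is satisfied with a large absolute constant $a$, and fails if it is violated with a small one. In the first case we even get $\log_2N=o(H)$ once $t-\sqrt{2n}\to\infty$. This threshold does not grow with $m$. Essentially the same one appears in the nonexistence results for perfect Lee codes of Lepist\"o \cite{Lep} and of Horak and Kim \cite{HK}.

Like \cite{BTW,DMZ,WHW}, we view codes as independent sets and use containers, a method originating with Kleitman and Winston \cite{KW}. The basic saturation estimate in those papers guarantees only a degree of order $\varepsilon n/t$ in a set of size $(1+\varepsilon)H$, which is too weak for \eqref{eq:new}. We therefore do not bound the size of a container. We ask instead that the ball around each of its words is almost disjoint from the balls around the other codewords, and a much sparser fingerprint achieves this. Inside a container we separate the words that are likely to be codewords from those that are not. Each class is charged to its own part of the space, with no error term. Random fingerprints go back at least to Alon \cite{Alon}, and combinations of containers with entropy are surveyed by Park \cite{Park}. Treating close and distant neighbours separately is an idea of \cite{DMZ}.

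Section~\ref{sec:pre} fixes the notation and collects estimates for Lee balls that are uniform in $m$. In Section~\ref{sec:number} we prove the saturation estimates, describe the container algorithm and deduce \eqref{eq:new}, first for small and then for large radii. Section~\ref{sec:range} treats the range of \eqref{eq:old}, and Section~\ref{sec:conc} lists what remains open. The proofs of the geometric estimates are in the appendix.

\section{Preliminaries}\label{sec:pre}

Logarithms are to base $2$, and $m\ge2$ and $n,t\ge1$ are integers. We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$. The threshold in ``$n$ is sufficiently large'' never depends on $m$ or $t$. The Shannon entropy of a random variable $X$ is $\Ent(X)$. We use freely its subadditivity and the inequality $\Ent(X)\le\Ent(F)+\Ent(X\mid F)$. The next two facts are standard.

\begin{lemma}\label{lem:ent}
Let $Y$ be a random subset of a finite set $T$, let $\mu(x)=\Pr(x\in Y)$ and let $M\ge1$. Then
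\[
\Ent(Y)\le\sum_{x:\,\mu(x)>0}\mu(x)\log\frac e{\mu(x)}\le\E|Y|\log M+\frac{2|T|}M .
\]
\end{lemma}
\begin{proof}
The first inequality follows from subadditivity. For the second, apply $\log(eu)\le2u$ with $u=1/(M\mu(x))$.
\end{proof}

\begin{lemma}\label{lem:graph}
A graph with $s$ nodes and no independent set of size greater than $\alpha$ has at most $(4/3)^\alpha(3/2)^s=2^\alpha(3/2)^{s-\alpha}$ independent sets.
\end{lemma}
\begin{proof}
This is clear if there are no edges. Otherwise fix a node that is not isolated. By induction, at most $(4/3)^\alpha(3/2)^{s-1}$ independent sets avoid it and at most $(4/3)^{\alpha-1}(3/2)^{s-2}$ contain it. These are $2/3$ and $1/3$ of the claimed bound.
\end{proof}

\subsection{Lee Metric Codes}

\begin{definition}
We represent each symbol of $\Zm$ by an integer in $(-m/2,m/2]$. Its \emph{Lee weight} is the absolute value of this integer. The weight $\|x\|$ of $x\in\Zm^n$ is the sum of the weights $\|x_i\|$ of its entries, and the \emph{Lee distance} is $d(x,y)=\|x-y\|$. The ball of radius $r$ around $x$ is $B(x,r)$, and $v_r$ is its size. We abbreviate $B(x)=B(x,t)$.
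\end{definition}

Put $\kappa=1$ if $m=2$ and $\kappa=2$ otherwise, so that there are $\kappa n$ words of weight one. The weight of a uniformly random symbol has mean $\theta_m=\lfloor m^2/4\rfloor/m\le m/4$. Its variance is $(m^2+8)/48$ for even $m$ and $(m^2-1)(m^2+3)/(48m^2)$ for odd $m$, hence at least $m^2/48$.

\begin{definition}
A \emph{$t$-Lee-error-correcting code}, or simply a \emph{code}, is a subset of $\Zm^n$ in which distinct words have distance at least $2t+1$. Sets with at most one word count as codes. We write $N$ for the number of codes and $A$ for their maximum size, and we put
\[
H=\frac{m^n}{v_t},\qquad\Gamma=\frac{m^n}{v_{2t}},\qquad\Lambda=\log v_{2t}\ge1 .
\]
\end{definition}

The Gilbert--Varshamov and sphere packing bounds say that $\Gamma\le A\le H$. Counting the subsets of a largest code, and applying Lemma~\ref{lem:ent} with $M=v_{2t}$ to a uniformly random code, we get
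\begin{equation}\label{eq:trivial}
A\le\log N\le A\Lambda+2\Gamma\le3A\Lambda .
\end{equation}

\subsection{Volumes and Intersections of Lee Balls}

The three lemmas of this subsection are proved in the appendix.

\begin{lemma}\label{lem:vol}
The volumes $v_r$ have the following properties.
\begin{enumerate}
\item[(a)] The sequence $(v_r)_{r\ge0}$ is log-concave, and $v_r\le3^nv_{\lfloor r/2\rfloor}$.
\item[(b)] If $0\le k\le r\le n/2$, then $v_{r-k}\le(2r/n)^kv_r$.
\item[(c)] We have $v_r\le(2e(1+r/n))^n$, and $v_r\le\xi^{-r}e^{3n\xi}$ for $0<\xi\le1/3$.
\item[(d)] If $r\le n/2$, then $e^{-r^2/n}(\kappa n)^r/r!\le\kappa^r\binom nr\le v_r\le e^{r^2/n}(\kappa n)^r/r!$.
\end{enumerate}
\end{lemma}

We measure the overlap of two balls by
\[
W(x,y)=|B(x)\cap B(y)|/v_t .
\]
Thus $W(x,x)=1$, and $W(x,y)=0$ if $d(x,y)>2t$.

\begin{remark}
Contrary to \cite[Lemma 2.13]{WHW}, the overlap need not be a function of the distance. For $m\ge5$, $n=2$ and $t=1$, the ball around $(0,0)$ shares one word with the ball around $(2,0)$ and two with the ball around $(1,1)$. Our estimates hold for arbitrary centres, and we use no result of \cite{WHW}.
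\end{remark}

The overlap decays exponentially with the distance; see \cite{DMZ,KLT} for the Hamming metric.

\begin{lemma}\label{lem:decay}
If $16t\le n$, then $W(x,y)\le(16t/n)^{d(x,y)/2}$ for all $x,y$.
\end{lemma}

For small $t$, the overlap of a ball with an entire code comes mostly from codewords at distance close to $2t$.

\begin{lemma}\label{lem:shell}
Let $C_1=16e^{19}$, let $n$ be sufficiently large, and let $t\le2\sqrt n$ and $0\le\ell\le t$.
\begin{enumerate}
\item[(a)] If $d(x,y)=2t-\ell$, then $W(x,y)\le(C_1\sqrt n)^\ell\binom{2t}t/v_t$.
\item[(b)] If $\ell\ge1$, then every code $\mC$ and every word $x$ satisfy
\[
\sum_{y\in\mC:\ d(x,y)=2t-\ell}W(x,y)\le\Bigl(\frac{C_1t}{\sqrt{\ell n}}\Bigr)^\ell .
\]
\end{enumerate}
\end{lemma}

\section{The Number of $t$-Lee-Error-Correcting Codes}\label{sec:number}

Call two distinct words \emph{neighbours} if their distance is at most $2t$. The codes are the independent sets of the resulting graph. From now on we fix $c_0=2^{-200}$; no attempt is made to optimize absolute constants.

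Our first saturation estimate says that a word whose ball noticeably overlaps a code has many neighbours in that code.

\begin{proposition}[Saturation 1]\label{prop:sat}
For every $\varepsilon>0$ there are $c,L>0$ such that the following holds for sufficiently large $n$ and $t\le2\sqrt n$. Put
\[
D=\begin{cases}c\,v_{2t}/v_t&\text{if }t\le c\sqrt n,\\ c\,\Lambda^{-L}v_{2t}/v_t&\text{otherwise.}\end{cases}
\]
If a word $x$ has at most $D$ neighbours in a code $\mC$, then $\sum_{y\in\mC\setminus\{x\}}W(x,y)\le\varepsilon$.
\end{proposition}
\begin{proof}
At most one codeword has distance less than $t$ from $x$. By Lemma~\ref{lem:decay} it contributes at most $4\sqrt{t/n}\le\varepsilon/3$ to the sum.

Choose $c\le e^{-24}\varepsilon/3$ so small that $\sum_{\ell\ge1}(C_1c)^\ell\le\varepsilon/3$. Choose an integer $\ell_1\ge1$ with $\sum_{\ell>\ell_1}(2C_1/\sqrt\ell)^\ell\le\varepsilon/3$, and put $L=2\ell_1$. Let $\ell_0=0$ if $t\le c\sqrt n$ and $\ell_0=\ell_1$ otherwise. By Lemma~\ref{lem:shell}(b), the codewords at distances $2t-\ell$ with $\ell_0<\ell\le t$ contribute at most $\varepsilon/3$.

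Lemma~\ref{lem:vol}(d) gives $\binom{2t}tv_{2t}\le e^{24}v_t^2$. By Lemma~\ref{lem:shell}(a), the remaining neighbours therefore contribute at most
\[
D\,e^{24}(C_1\sqrt n)^{\ell_0}\,v_t/v_{2t}.
\]
This is at most $\varepsilon/3$ if $\ell_0=0$. Otherwise $\Lambda\ge\log\binom nt\ge t>c\sqrt n$, so $C_1\sqrt n\le\Lambda^2$ for large $n$, and the same bound follows.
\end{proof}

For $U\subseteq\Zm^n$ we define
\[
R(U)=|U|/v_t,\qquad T(U)=\{x:|B(x)\cap U|\ge v_t/2\}.
\]
Thus $R(U)$ is the volume of $U$ measured in balls. Since $\sum_x|B(x)\cap U|=v_t|U|$, we have $|T(U)|\le2R(U)v_t$. The second estimate is a weighted and localized form of the double counting in \cite[Lemma 5.3]{BTW}.

\begin{lemma}[Saturation 2]\label{lem:second}
Let $\beta>0$ and let $\nu\ge0$ be a function supported on $T(U)$. Suppose that $\sum_y\nu(y)W(x,y)\le\beta$ whenever $\nu(x)>0$. Then $\sum_x\nu(x)\le4\beta R(U)$.
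\end{lemma}
\begin{proof}
Put $s=\sum_x\nu(x)$ and $f(z)=\sum_{x\in B(z)}\nu(x)$. Then $\sum_{z\in U}f(z)\ge sv_t/2$ and
\[
\sum_zf(z)^2=v_t\sum_{x,y}\nu(x)\nu(y)W(x,y)\le\beta sv_t .
\]
The Cauchy--Schwarz inequality gives $(sv_t/2)^2\le|U|\beta sv_t$.
\end{proof}

We build containers by the following randomized procedure.

\begin{algorithm}\label{alg}
Fix a set $T\subseteq\Zm^n$ and real numbers $D>0$ and $M\ge2$. The input is a code $X\subseteq T$.
\begin{enumerate}
\item[i)] Form $P$ by keeping each word of $X$ independently with probability $p=\min\{1,(2\log M)/D\}$.
\item[ii)] Let $Q$ consist of the words of $T$ with more than $D$ neighbours in $X$ but none in $P$.
\item[iii)] Output the set $F$ of words of $T\setminus Q$ that have no neighbour in $P$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:container}
Run Algorithm~\ref{alg} on a random code $X\subseteq T$ with any distribution. Then $X\subseteq F$, every word of $F$ has at most $D$ neighbours in $X$, and
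\[
\Ent(F)\le\frac{2\log^2M}D\,\E|X|+\frac{5|T|}M .
\]
\end{lemma}
\begin{proof}
A word of $X$ has no neighbour in $X$, so it lies in $F$. A word of $T$ with more than $D$ neighbours in $X$ has a neighbour in $P$ or lies in $Q$, so it is not in $F$. Next, $\E|P|=p\,\E|X|$ and $\E|Q|\le(1-p)^D|T|\le|T|/M^2$. As $F$ is determined by $P$ and $Q$, Lemma~\ref{lem:ent} gives
\[
\Ent(F)\le(\E|P|+\E|Q|)\log M+4|T|/M,
\]
and the claim follows.
\end{proof}

We apply the algorithm twice. The first application shows that a code which fills a small part of a region has small entropy compared with the volume of that region, whatever its shape.

\begin{proposition}\label{prop:local}
There is an absolute constant $C_2$ with the following property. If $t\le c_0n$, $U\subseteq\Zm^n$ and $K\ge1$, then every random code $X\subseteq T(U)$ satisfies
\[
\Ent(X)\le C_2\Bigl(\Bigl(1+\log K+\frac{t^2}n\Bigr)\E|X|+\frac{R(U)}K\Bigr).
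\]
\end{proposition}
\begin{proof}
Write $T=T(U)$, $R=R(U)$ and $\rho=t/n$. If $K\ge v_t$, then Lemma~\ref{lem:ent} with $M=K^2$ gives $\Ent(X)\le2\E|X|\log K+4R/K$. So let $K<v_t$, and run Algorithm~\ref{alg} with $M=v_t^2$ and $D=\log^2M$. By Lemma~\ref{lem:container},
\begin{equation}\label{eq:cost}
\Ent(F)\le2\E|X|+10R/K .
\end{equation}
Lemma~\ref{lem:vol}(c) with $\xi=\rho$ gives $v_t\le(21/\rho)^t$. Since $\rho\le c_0$, it follows that
\[
D\le4t^2\log^2(21/\rho)\le\bigl(16\log^2(21/\rho)\bigr)^t\le\rho^{-t/8}.
\]

Condition on a value of $F$, and let $\mu(x)$ be the conditional probability that $x\in X$. Given $0<\delta\le1$, let $\nu(x)=\mu(x)$ if $\mu(x)\le\delta$ and $\nu(x)=0$ otherwise. Fix $x\in F$. For $0\le r\le2t$, let $\nu_r$ be the total of $\nu$ over the words at distance $r$ from $x$.

We bound $\nu_r$ in two ways. A ball of radius $t$ contains at most one codeword, so $\nu_r\le1$ for $r\le t$. For $r>t$ we have $\nu_r\le D$. In both cases $\nu_r\le\rho^{-r/8}$. On the other hand, Lemma~\ref{lem:vol}(c) with $\xi=\rho^2$ gives $\nu_r\le\delta v_r\le\delta\rho^{-2r}e^{3t^2/n}$. Taking the geometric mean of these bounds with weights $7/8$ and $1/8$, we find $\nu_r\le\delta^{1/8}e^{t^2/n}\rho^{-3r/8}$. By Lemma~\ref{lem:decay},
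\[
\sum_y\nu(y)W(x,y)\le\delta^{1/8}e^{t^2/n}\sum_{r\ge0}(4\rho^{1/8})^r\le2\delta^{1/8}e^{t^2/n}.
\]
Lemma~\ref{lem:second} now yields $\sum_{x:\,\mu(x)\le\delta}\mu(x)\le8\delta^{1/8}e^{t^2/n}R$. Grouping the words according to $2^{-k-1}<\mu(x)\le2^{-k}$, we obtain
\[
\sum_x\mu(x)^{15/16}\le8e^{t^2/n}R\sum_{k\ge0}2^{(k+1)/16-k/8}\lesssim e^{t^2/n}R .
\]

Put $K'=Ke^{t^2/n}$. The inequality $\log u\le u$ gives $\log(1/\mu)\le16(\log K'+\mu^{-1/16}/K')$. Hence
\[
\sum_{x:\,\mu(x)>0}\mu(x)\log\frac e{\mu(x)}\lesssim\Bigl(1+\log K+\frac{t^2}n\Bigr)\sum_x\mu(x)+\frac RK .
\]
By Lemma~\ref{lem:ent}, this bounds the entropy of $X$ given the chosen value of $F$. Average over $F$ and add \eqref{eq:cost}.
\end{proof}

The next proposition counts the codes that belong to one container. Its conclusion has no error term.

\begin{proposition}\label{prop:inside}
There is an absolute constant $\varepsilon>0$ such that the following holds for sufficiently large $n$ and $t\le2\sqrt n$. Let $F\subseteq\Zm^n$, and let $X\subseteq F$ be a random code that always satisfies
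\[
\sum_{y\in X\setminus\{x\}}W(x,y)\le\varepsilon\qquad\text{for all }x\in F .
\]
Then $\Ent(X)\le\frac25A+\frac35H$.
\end{proposition}
\begin{proof}
Choose $0<\delta\le1/50$ with $C_2\bigl(8\delta(5+\log(1/\delta))+\delta\bigr)\le3/5$, and put $\varepsilon=\delta^2$. Let $\mu(x)=\Pr(x\in X)$ and $S=\{x:\mu(x)\ge\delta\}\subseteq F$. Taking expectations in the hypothesis gives, for all $x\in F$,
\begin{equation}\label{eq:overlap}
\sum_{y\ne x}\mu(y)W(x,y)\le\delta^2,\qquad\text{and hence}\qquad\sum_{y\in S\setminus\{x\}}W(x,y)\le\delta .
\end{equation}
Let $U$ be the set of words outside all balls $B(y)$ with $y\in S$. Put $R=R(U)$, so that these balls cover exactly $(H-R)v_t$ words.

We first treat $X\cap S$. Take a largest code in $S$, of size $\alpha\le A$. Its balls are disjoint. By \eqref{eq:overlap}, the ball around any other word of $S$ contains at least $(1-\delta)v_t$ words that lie in no further ball centred in $S$. Thus $H-R\ge\alpha+(1-\delta)(|S|-\alpha)$. Since $\log(3/2)\le\frac35(1-\delta)$, Lemma~\ref{lem:graph} gives
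\[
\Ent(X\cap S)\le\alpha+(|S|-\alpha)\log\tfrac32\le\alpha+\tfrac35(H-R-\alpha)\le\tfrac25A+\tfrac35(H-R).
\]

Now consider $X\setminus S$. The second part of \eqref{eq:overlap} shows that $F\setminus S\subseteq T(U)$. By the first part, the restriction of $\mu$ to $F\setminus S$ satisfies the hypothesis of Lemma~\ref{lem:second} with $\beta=\delta+\delta^2$, where $\delta$ accounts for the term $y=x$. Hence $\E|X\setminus S|\le8\delta R$. Proposition~\ref{prop:local} with $K=1/\delta$ and the choice of $\delta$ give $\Ent(X\setminus S)\le\frac35R$. Adding the two estimates completes the proof.
\end{proof}

We can now count the codes of small radius.

\begin{theorem}\label{thm:small}
There are absolute constants $c,C>0$ such that, for sufficiently large $n$,
\[
\log N\le\frac25A+\frac35H+\begin{cases}C\,\Gamma\Lambda^2&\text{if }t\le c\sqrt n,\\ C\,\Gamma\Lambda^C&\text{if }t\le2\sqrt n.\end{cases}
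\]
\end{theorem}
\begin{proof}
Take $\varepsilon$ from Proposition~\ref{prop:inside}, and then $c$, $L$ and $D$ from Proposition~\ref{prop:sat}. Let $X$ be a uniformly random code. Run Algorithm~\ref{alg} with this $D$, with $T=\Zm^n$ and with $M=v_{2t}$.

By Lemma~\ref{lem:container} and Proposition~\ref{prop:sat}, the hypothesis of Proposition~\ref{prop:inside} holds conditionally on every value of $F$. Therefore
\[
\log N=\Ent(X)\le\Ent(X\mid F)+\Ent(F)\le\frac25A+\frac35H+\frac{2H\Lambda^2}D+5\Gamma .
\]
Finally, $H/D$ equals $\Gamma/c$ if $t\le c\sqrt n$, and $\Gamma\Lambda^L/c$ otherwise.
\end{proof}

For larger radii we use that $A$ is much smaller than $H$ unless $H$ is close to $\Gamma$. The tool is the classical argument of Johnson and Elias (see \cite[Chapter 17]{MS}, and \cite{Lep} for the Lee metric), in the following form.

\begin{lemma}\label{lem:elias}
Let $Y\subseteq\Zm^n$ be nonempty. Assign to each word of $Y$ a $k$-subset of a fixed set of $q$ labels, in such a way that words at distance greater than $2t$ share at most $j\ge0$ labels. If $k^2>qj$, then
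\[
A\le\frac{qk}{k^2-qj}\cdot\frac{m^n}{|Y|}.
\]
\end{lemma}
\begin{proof}
Some translate of a largest code has $s\ge A|Y|/m^n$ words in $Y$. Count the labels shared by ordered pairs of these words. The Cauchy--Schwarz inequality gives $(sk)^2/q\le sk+s^2j$, which rearranges to the claim.
\end{proof}

Two choices of $Y$, given in the appendix, lead to estimates that are uniform in $m$.

\begin{proposition}\label{prop:elias}
There is an absolute constant $0<\gamma<1$ such that the following holds for sufficiently large $n$.
\begin{enumerate}
\item[(a)] If $\sqrt{\kappa n}<t\le c_0n$, then $\displaystyle\frac{t^2}n\cdot\frac AH\lesssim\frac1{t-\sqrt{\kappa n}}+\frac1{\sqrt n}$.
\item[(b)] If $t>c_0n$, then $A\lesssim H^{1-\gamma}\Gamma^\gamma$.
\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor:middle}
If $t\le c_0n$ and $t-\sqrt{\kappa n}\to\infty$, then $\log N=o(H)$, uniformly in $m$.
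\end{corollary}
\begin{proof}
Apply Proposition~\ref{prop:local} to a uniformly random code, with $U=\Zm^n$ and $K=H/A$. This gives
\[
\frac{\log N}H\le C_2\,\frac AH\Bigl(2+\log\frac HA+\frac{t^2}n\Bigr).
\]
Since $t^2/n>1$, the right-hand side tends to zero by Proposition~\ref{prop:elias}(a).
\end{proof}

Together, the three ranges of $t$ give our main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $m\ge2$ and $n,t\ge1$, the number $N$ of $t$-Lee-error-correcting codes in $\Zm^n$ satisfies
\[
A\le\log N\le\frac25A+\frac35H+C\,\frac{m^n}{v_{2t}}(\log v_{2t})^C .
\]
If $t\le c\sqrt n$, then $(\log v_{2t})^C$ may be replaced by $(\log v_{2t})^2$.
\end{theorem}
\begin{proof}
The lower bound is in \eqref{eq:trivial}. Lemma~\ref{lem:vol}(a) gives $H\le3^n\Gamma$, so \eqref{eq:trivial} also gives $\log N\le3^{n+1}\Gamma\Lambda$. We may therefore assume that $n$ is sufficiently large.

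For $t\le2\sqrt n$ use Theorem~\ref{thm:small}. For $2\sqrt n<t\le c_0n$, Corollary~\ref{cor:middle} gives $\log N\le H/2$. For $t>c_0n$, Proposition~\ref{prop:elias}(b) and \eqref{eq:trivial} give an absolute constant $C_3$ with
\begin{equation}\label{eq:large}
\log N\le C_3H^{1-\gamma}\Gamma^\gamma\Lambda .
\end{equation}
The right-hand side is at most
\[
(H/2)^{1-\gamma}\bigl((2C_3\Lambda)^{1/\gamma}\Gamma\bigr)^\gamma\le H/2+(2C_3\Lambda)^{1/\gamma}\Gamma .\qedhere
\]
\end{proof}

For fixed $t\ge2$ the error term is smaller than $H/n$. Even a slight improvement on the sphere packing bound is therefore visible in $N$.

\begin{corollary}\label{cor:fixed}
Fix $t$ and let $n\to\infty$.
\begin{enumerate}
\item[(a)] Uniformly in $m$, we have $\log N\le H-\frac25(H-A)+O(Hn^{-t}\log^2n)$.
\item[(b)] If $t\ge2$, $m\in\{2,4\}$ and $t+1$ does not divide $\kappa n+1$, then $\log N\le\bigl(1-\frac{2-o(1)}{5\kappa n}\bigr)H$.
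\item[(c)] If $m=t=2$ and $n=4^k-1$, then $\bigl(\frac25-o(1)\bigr)H/n\le H-\log N\le H/n$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:vol}(d).

The Gray map is an isometry from $\mathbb Z_4^n$ onto $\mathbb Z_2^{2n}$, so in (b) we may take $m=2$. The Johnson bound \cite[Chapter 17]{MS} states that
\[
A\Bigl(v_t+\frac{\binom nt}{\lfloor n/(t+1)\rfloor}\Bigl(\frac{n-t}{t+1}-\Bigl\lfloor\frac{n-t}{t+1}\Bigr\rfloor\Bigr)\Bigr)\le2^n .
\]
By assumption the fractional part is at least $1/(t+1)$. Hence $H-A\ge(1-o(1))H/n$, and (a) gives (b).

The first inequality in (c) is a case of (b). For the second, the punctured Preparata code \cite[Chapter 15]{MS} shows that $\log N\ge A\ge2^{n+1}/(n+1)^2\ge(1-1/n)H$.
\end{proof}

\section{The Range of the Sphere Packing Estimate}\label{sec:range}

The last term in Theorem~\ref{thm:main} cannot be dropped, because \eqref{eq:old} eventually fails. This happens for two reasons. If $t$ is close to $\theta_mn$, the codes with a single word already outnumber $2^H$. If $t$ is enormous compared with $n$, many codes arise by moving the words of one code with larger distance. A single condition describes both effects.

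\begin{theorem}\label{thm:range}
There is an absolute constant $C_4$ with the following property. Let $n\to\infty$, let $m=m(n)\ge2$ and $t=t(n)\ge1$ be arbitrary, and put $\lambda=\log(n\log2t)$.
\begin{enumerate}
\item[(a)] If $t\le\theta_mn-C_4m\sqrt{n\lambda}$, then $\log N\le\frac25A+(\frac35+o(1))H$. In particular, $(\log N)/H\to1$ if and only if $A/H\to1$. If moreover $t-\sqrt{\kappa n}\to\infty$, then $\log N=o(H)$.
\item[(b)] If $t\ge\theta_mn-\frac1{640}m\sqrt{n\lambda}$, then $(\log N)/H\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
By passing to subsequences, we may treat the cases below separately.

(a) Suppose first that $t\le c_0n$. Lemma~\ref{lem:vol}(b) gives $H/\Gamma\ge(n/4t)^t\ge2^tn/(8t)$, while $\Lambda\le2t\log(2n+1)$. So the error term in Theorem~\ref{thm:main} is $o(H)$. The last assertion is Corollary~\ref{cor:middle}.

Now let $t>c_0n$; we show that $\log N=o(H)$. Put $k=\lceil8e/c_0\rceil$. By Lemma~\ref{lem:vol}(c),
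\[
v_t\le\Bigl(\frac{4et}{c_0n}\Bigr)^n\le2^{-n}\Bigl(\frac{kt}n\Bigr)^n .
\]
The ball $B(0,kt)$ contains every word whose entries all have weight at most $kt/n$. Hence $v_{kt}\ge\min\{kt/n,m\}^n\ge v_t\min\{2^n,H\}$, and log-concavity gives
\[
H/\Gamma=v_{2t}/v_t\ge\min\{2^n,H\}^{1/k}.
\]
The probability that a uniformly random word has weight at most $t$ is $1/H$. Hoeffding's inequality therefore gives
\[
H\ge\exp\Bigl(\frac{8(\theta_mn-t)^2}{nm^2}\Bigr)\ge2^{8C_4^2\lambda}.
\]
The hypothesis and $\theta_m\le m/4$ also force $n\ge16C_4^2\lambda$. Choosing $C_4$ with $8C_4^2\ge2k/\gamma$, we get $(H/\Gamma)^\gamma\ge2^{2\lambda}$. Since $\Lambda\le n\log(4t+1)\le3\cdot2^\lambda$, inequality \eqref{eq:large} yields $\log N\lesssim2^{-\lambda}H\le H/n$.

(b) Counting codes with one word gives $\log N\ge n\log m$. This suffices if $t\ge n\lfloor m/2\rfloor$, for then $H=1$. So assume $t<n\lfloor m/2\rfloor$, which implies $v_t\ge t+1$ and $2t\le mn$.

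Suppose that $\lambda\ge16n$. By the Gilbert--Varshamov bound and Lemma~\ref{lem:vol}(a), there are at least $m^n/v_{4t}\ge9^{-n}H$ words with pairwise distances greater than $4t$. Choosing one word from the ball of radius $t$ around each of them gives a code, and different choices give different codes. As $\log v_t\ge\frac12\log2t=2^\lambda/(2n)$, we obtain
\[
\frac{\log N}H\ge9^{-n}\log v_t\ge\frac{2^{16n}}{2n\,9^n}\to\infty .
\]

Finally, suppose that $\lambda<16n$, and put $s=\lceil\lambda/16\rceil\le n$. Split the coordinates into $s$ blocks of size at least $n/(2s)$. For a uniformly random word, let $Z$ be the weight of one block minus its mean, and let $\sigma^2=\E Z^2$. The summands of $Z$ are independent, bounded by $m/2$ in absolute value, and have variance at least $m^2/48$. Thus $\sigma\ge\frac m{10}\sqrt{n/s}$ and $\E Z^4\le15\sigma^4$.

H\"older's inequality gives $\E|Z|\ge\sigma/4$, so the negative part of $Z$ has mean at least $\sigma/8$. By the Paley--Zygmund inequality, $\Pr(Z\le-\sigma/16)\ge2^{-8}$. With probability at least $2^{-8s}$ this happens in every block, and then the word has weight at most $\theta_mn-m\sqrt{ns}/160\le t$. Consequently
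\[
H\le2^{8s}\le2^{8+\lambda/2}\le256\sqrt{n\log(mn)}=o(n\log m).\qedhere
\]
\end{proof}

For fixed $m$, part (a) covers all $t\le\theta_mn-C_m\sqrt{n\log n}$ with a suitable constant $C_m$. For $m=2,3$ this is the range of \cite{DMZ}, and for $m\ge4$ it extends the range $t<n^{4/5}$ of \cite{WHW}.

\section{Concluding Remarks}\label{sec:conc}

For fixed $t$, Corollary~\ref{cor:fixed}(a) and \eqref{eq:trivial} show that $H-\log N$ has the same order as $H-A$ whenever $H-A$ is much larger than $Hn^{-t}\log^2n$. The proof allows any constant above $\log(3/2)$ in place of $3/5$. The limiting value comes from sets of words that split into disjoint pairs of neighbours. Two questions are not answered here. For fixed $t$, we do not determine whether $(\log N)/A\to1$ when $A/H$ stays away from $1$. We also do not know the true order of $\log N-H$ when perfect codes exist, and we do not claim that our error term is optimal.

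\appendix
\section{Appendix}

We use the following fact twice \cite{Sta}: if two polynomials have nonnegative log-concave coefficient sequences without internal zeros, then so does their product.

\begin{proof}[Proof of Lemma~\ref{lem:vol}]
Let $f(\xi)=\sum_{a\in\Zm}\xi^{\|a\|}$. Its coefficient sequence is $(1,1)$, $(1,2,\dots,2)$ or $(1,2,\dots,2,1)$.

(a) For $r\le s$, the number $v_r$ is the coefficient of $\xi^r$ in $f(\xi)^n(1+\xi+\dots+\xi^s)$. This gives log-concavity. Halving each entry and rounding towards zero maps $B(0,r)$ into $B(0,\lfloor r/2\rfloor)$, with fibres of size at most $3^n$.

(b) Let $1\le s\le n/2$. A word of $B(0,s-1)$ has at least $n/2$ zero entries. Changing one of them to $1$ gives a word of $B(0,s)$, and each such word arises at most $s$ times. Hence $v_{s-1}\le(2s/n)v_s$, and we iterate.

(c) Choosing the signs and the weights of the entries gives $v_r\le2^n\binom{n+r}n\le(2e(1+r/n))^n$. Also $v_r\xi^r\le f(\xi)^n\le(1+3\xi)^n$ for $\xi\le1/3$.

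(d) There are $\kappa^r\binom nr$ words with $r$ entries $\pm1$ and all other entries zero, and $\prod_{i<r}(1-i/n)\ge e^{-r^2/n}$. Every word of $B(0,r)$ is the sum of a multiset of at most $r$ words of weight one. So $v_r\le\binom{\kappa n+r}r\le(\kappa n+r)^r/r!$, which gives the upper bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
We may take $x=0$ and $1\le r=\|y\|\le2t$. Put $k=\lceil r/2\rceil$. For $z\in B(0)\cap B(y)$ let $s=\sum_i\min\{\|z_i\|,\|y_i\|\}$. The triangle inequality in each coordinate gives $t\ge d(z,y)\ge\|z\|+r-2s$. As $t-\|z\|$ is a nonnegative integer, this implies $s\ge k-(t-\|z\|)$.

Choose integers $0\le a_i\le\min\{\|z_i\|,\|y_i\|\}$ with sum $\min\{s,k\}$, and move each $z_i$ by $a_i$ steps towards zero. The resulting word $z'$ has weight at most $t-k$. There are at most $\prod_i(\|y_i\|+1)\le2^r$ possible vectors $(a_i)$. Given $(a_i)$ and $z'$, the word $z$ is known up to at most $k$ signs. By Lemma~\ref{lem:vol}(b),
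\[
|B(0)\cap B(y)|\le2^{r+k}v_{t-k}\le(16t/n)^kv_t .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shell}]
Take $x=0$ and $\|y\|=r=2t-\ell$. Say that $u$ lies \emph{between} $0$ and $y$ if $\|u\|+d(u,y)=\|y\|$. This is equivalent to the same condition in every coordinate. Let $g_a(y)$ be the number of such words of weight $a$.

The polynomial $\sum_ag_a(y)\xi^a$ is a product over the coordinates. The $i$-th factor has degree $\|y_i\|$ and coefficients $(1,\dots,1)$, or $(1,2,\dots,2,1)$ if $\|y_i\|=m/2\ge2$. It is bounded coefficientwise by $(1+\xi)^{\|y_i\|}$. So $(g_a(y))_a$ is log-concave, $g_0(y)=1$, and
\[
1\le g_a(y)\le\binom ra\le\binom{2t}t\le4^t\qquad(0\le a\le r).
\]
If $\ell=0$, then $|B(0)\cap B(y)|=g_t(y)$, and (a) follows. Let $\ell\ge1$ from now on. For $t-\ell\le a\le t$, log-concavity gives $g_{t-\ell}(y)\ge g_a(y)^{1-\ell/t}\ge4^{-\ell}g_a(y)$. Hence
\begin{equation}\label{eq:between}
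\sum_{a=t-\ell}^tg_a(y)\le(\ell+1)4^\ell g_{t-\ell}(y)\le8^\ell g_{t-\ell}(y).
\end{equation}

For $z\in B(0)\cap B(y)$ put $\eta_i=\|z_i\|+\|z_i-y_i\|-\|y_i\|\ge0$. Then $\sum_i\eta_i\le\ell$, and $\eta_i$ is even whenever $y_i=0$. We define a word $u$ between $0$ and $y$. If $\eta_i=0$, let $u_i=z_i$. Otherwise let $u_i$ be a symbol between $0$ and $y_i$ of weight
\[
\|z_i\|-\lceil\eta_i/2\rceil=\bigl\lfloor\tfrac12(\|z_i\|+\|y_i\|-\|z_i-y_i\|)\bigr\rfloor .
\]
This number lies in $[0,\|y_i\|]$ by the triangle inequality. We have
\[
t\ge\|u\|\ge\|z\|-\sum_i\eta_i=r-d(z,y)\ge t-\ell .
\]

The word $z$ is determined by $u$, the vector $(\eta_i)$, and one sign for each $i$ with $\eta_i>0$. Put $\xi=\sqrt{\ell/n}\le1/2$. Since $y$ has at most $2t$ nonzero entries, the number of signed vectors $(\eta_i)$ is at most
\[
\xi^{-\ell}\Bigl(1+\frac{2\xi}{1-\xi}\Bigr)^{2t}\Bigl(1+\frac{2\xi^2}{1-\xi^2}\Bigr)^n\le\xi^{-\ell}e^{8t\xi+3n\xi^2}\le\xi^{-\ell}e^{19\ell}.
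\]
With \eqref{eq:between} this yields
\[
|B(0)\cap B(y)|\le\bigl(8e^{19}\sqrt{n/\ell}\bigr)^\ell g_{t-\ell}(y),
\]
which proves (a). The words counted by $g_{t-\ell}(y)$ have distance exactly $t$ from $y$, so different codewords $y$ give disjoint sets of them. Summing over the codewords of weight $2t-\ell$, we get $\sum_yg_{t-\ell}(y)\le v_{t-\ell}\le(2t/n)^\ell v_t$. This proves (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:elias}]
(a) Put $j=\max\{1,\lfloor t^2/(2\kappa n)\rfloor\}$ and $r=t+j+1$. Then $t^2/n\le8j$ and $r\le2t$. Let $Y$ consist of the words with $r$ entries $\pm1$ and all other entries zero. Label $y\in Y$ by the $r$ pairs $(i,y_i)$ with $y_i\ne0$, so that $q=\kappa n$. Two words with $j+1$ common labels have distance at most $2(r-j-1)=2t$.

If $t^2\ge2\kappa n$, then $qj/r^2\le1/2$. Otherwise $j=1$ and $qj/r^2\le\sqrt{\kappa n}/t$. In both cases $r^2>qj$ and
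\[
\frac{qr}{r^2-qj}\le\frac{2n}t\cdot\frac{2t}{t-\sqrt{\kappa n}} .
\]
Lemma~\ref{lem:vol}(d) gives $v_t/|Y|\le e^{5t^2/n}(2t/n)^{j+1}\le e^{40j}(2t/n)^{j+1}$. By Lemma~\ref{lem:elias},
\[
\frac AH\le\frac{8t}{t-\sqrt{\kappa n}}\Bigl(\frac{2e^{40}t}n\Bigr)^j\lesssim\frac t{t-\sqrt{\kappa n}}\cdot\frac tn\cdot2^{-j},
\]
where we used $2e^{40}c_0\le1/2$. If $t\le2\sqrt n$, this gives $(t^2/n)A/H\lesssim1/(t-\sqrt{\kappa n})$. If $t>2\sqrt n$, the first factor is bounded and $t/n\le\sqrt{8j/n}$. Then $(t^2/n)A/H\lesssim j^{3/2}2^{-j}/\sqrt n\lesssim1/\sqrt n$.

(b) If $2t\ge n\lfloor m/2\rfloor$, then $A=1$ and there is nothing to prove. Otherwise $b=\lceil t/n\rceil$ satisfies $2b-1\le\lfloor m/2\rfloor$ and $b\le2t/(c_0n)$. Call an entry \emph{large} if its weight is at least $b$.

Let $t\le r\le2t$, so that $2b\le r/2$ for large $n$. Write $v'_s$ for the ball volumes in length $n-1$. Both parts of Lemma~\ref{lem:vol}(a) together give
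\[
\frac{v'_r}{v'_{r-2b}}\le\Bigl(\frac{v'_r}{v'_{\lfloor r/2\rfloor}}\Bigr)^{4b/r}\le3^{4bn/r}\le3^{8/c_0}.
\]
At least $bv'_{r-2b}$ words of $B(0,r)$ have a large first entry, and at most $2bv'_r$ do not. So each entry of a uniformly random word of $B(0,r)$ is large with probability at least $2\tau$, where $2\tau=1/(1+2\cdot3^{8/c_0})$. Let $Y$ be the set of words of $B(0,r)$ with at least $\tau n$ large entries. The number of large entries has mean at least $2\tau n$ and never exceeds $n$, so $|Y|\ge\tau v_r$.

Now take $r=t+\lfloor\tau^2t/4\rfloor$. Label each word of $Y$ by the positions and signs of $k=\lceil\tau n\rceil$ of its large entries, so that $q=2n$. Two words with $j'$ common labels have distance at most $2r-2bj'$. If this exceeds $2t$, then $j'<(r-t)/b\le j:=\tau^2n/4$. Since $qj\le k^2/2$, Lemma~\ref{lem:elias} gives $A\le4\tau^{-2}m^n/v_r$.

Put $\gamma=\tau^2/8$. For large $n$ we have $r-t\ge\gamma t$, so log-concavity gives $v_r\ge v_t^{1-\gamma}v_{2t}^\gamma$. Thus $A\le4\tau^{-2}H^{1-\gamma}\Gamma^\gamma$.
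\end{proof}

\end{document}
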